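\documentclass{article}
\usepackage{fullpage,hyperref}
\usepackage{amsmath,amsfonts,amsthm,dsfont}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\def\E{\mathbb{E}}
\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\DIS{\mathrm{DIS}}
\def\I{\mathds{1}}
\def\hD{\widehat{\Delta}}
\DeclareMathOperator{\err}{err}

\title{A Short Analysis of Agnostic Active Learning Without Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency and label
complexity theorems for the active learning algorithm of Beygelzimer, Hsu,
Langford, and Zhang.
The algorithm and its parameters are unchanged, and the bounds are slightly
sharper than the original ones.
All of the guarantees follow from one invariant.
While it holds, the importance weights that matter for a hypothesis are
bounded by a deterministic number, so an ordinary Chernoff bound shows that
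it is unlikely ever to fail.
\end{abstract}

\section{Introduction}

An active learner chooses which of its examples to have labeled, and aims to
match the accuracy of a supervised learner at a lower labeling cost.
Beygelzimer, Hsu, Langford, and Zhang~\cite{BHLZ10} showed how to do this in
the agnostic setting with an error minimization oracle and no version space.
For each new point, their algorithm measures the increase $G$ in empirical
error needed to change its prediction there.
It requests the label with a probability that decays roughly like $1/G^2$,
and it weights the example by the inverse of that probability.
Their main result has two parts: the algorithm has the error guarantee of a
passive learner (their Theorem~2), and its number of queries is controlled
by the disagreement coefficient (their Theorem~3, refined under low noise in
their Theorem~4).

The difficulty is that the error estimates determine the weights, while the
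weights determine the accuracy of the estimates.
The original proof deals with this by tracking a random quantity: the
smallest probability $P_{\min}$ used so far on a point where a given
hypothesis differs from the optimal one.
That takes four steps.
The first is a deviation bound with random range and variance, proved by
peeling over the values of $P_{\min}$.
The second is an induction showing that the query probability in round $k$
is at least $k^{-k}$, which keeps the peeling finite.
The third is an induction for consistency, which returns to the round where
$P_{\min}$ was attained and derives a contradiction.
The fourth is another such argument, comparing $P_{\min}$ with the current
query probability.

Our proof needs none of these steps.
It maintains the invariant that every excess error $\Delta(h)$ is estimated
to within $(\Delta(h)+\sigma_n)/2$, where $\sigma_n$ is the passive learning
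rate after $n$ examples.
Until the invariant fails, the weights relevant to $h$ are at most
$(1+\Delta(h)/\sigma_n)^2$, which is not random.
Weights of that size inflate the usual deviation $\sigma_n/2$ by the factor
$1+\Delta(h)/\sigma_n$, and the product is $(\Delta(h)+\sigma_n)/2$ again.
Consistency is then a rearrangement of the invariant, and each label
complexity bound is one elementary integral.

\subsection{Related Work}

The algorithm of~\cite{BHLZ10} combines the importance weighting framework
of~\cite{BDL09} with an error difference test in the style of~\cite{DHM07};
see also~\cite{Hsu10}.
Its analysis was adapted to delayed updates in~\cite{ABDL13}.
We know of no earlier proof of its guarantees by a different route.
Our way of passing from excess error to the disagreement coefficient
of~\cite{Han07} is standard, and is the one used in~\cite{BHLZ10}.

The form of our invariant is borrowed.
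The closest antecedent is the contextual bandit analysis of~\cite{AHKLLS14},
which shows by induction that estimated and true regrets agree up to a
factor of two and an additive term, using variance bounds that grow with the
regret.
In active learning, related inductions appear
in~\cite{ABE12,HAHLS15,KZJJ21,CDJ21}, and \cite{KZJJ21} lets the variance
scale with the squared excess error, as we do.
Those papers study other algorithms, whose sampling distributions are
designed to meet the required variance conditions.
Our contribution is to observe that the original rule of~\cite{BHLZ10}
already sustains such an invariant.
It does so pointwise, so one number bounds both the range and the variance,
and no epochs, variance estimates, or robust estimators are needed.
The Chernoff bound that we use is the classical one for
martingales~\cite{Fre75}, in a form close to that of~\cite{BLLRS11}.
We prove it in full, and no cited result is used in any proof.

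\section{Preliminaries}

\subsection{Learning Model}

The setting is that of~\cite{BHLZ10}.
The examples $(X_1,Y_1),(X_2,Y_2),\ldots$ are independent copies of a pair
$(X,Y)\in\X\times\{\pm1\}$.
The class $\H$ of hypotheses $h:\X\to\{\pm1\}$ is finite, and at each
$x\in\X$ some two hypotheses disagree.
Let $\err(h):=\Pr(h(X)\neq Y)$, fix a minimizer $h^*$ of $\err$ over $\H$,
and put
\[
\Delta(h) := \err(h)-\err(h^*), \qquad
\rho(h) := \Pr(h(X)\neq h^*(X)).
\]
Then $0\leq\Delta(h)\leq\rho(h)\leq1$.
Logarithms are natural unless a base is shown.

\subsection{Importance Weighted Estimators}

Let $Q_k\in\{0,1\}$ indicate whether $Y_k$ is queried.
Write $Z_k:=(X_k,Y_k,Q_k)$ and $Z_{1:k}:=(Z_1,\ldots,Z_k)$.
In round $k$, the learner computes $P_k\in(0,1]$ from $X_k$ and the observed
part of $Z_{1:k-1}$.
Given $(Z_{1:k-1},X_k,Y_k)$, we have $Q_k=1$ with probability $P_k$.
Errors and excess errors are estimated by
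\[
\err(h,Z_{1:n}) := \frac1n\sum_{k=1}^n\frac{Q_k}{P_k}\,\I[h(X_k)\neq Y_k],
\qquad
\hD_n(h) := \err(h,Z_{1:n})-\err(h^*,Z_{1:n}).
\]
We abbreviate $\E[\,\cdot\mid Z_{1:k-1}]$ to $\E_k[\,\cdot\,]$.
This expectation averages over both the $k$th example and the $k$th coin.

\section{A Deviation Bound for Bounded Weights}

Only points where $h$ and $h^*$ disagree contribute to $\hD_n(h)$.
The following Chernoff bound applies for as long as the past guarantees a
fixed bound on the weights of such points.

\begin{lemma} \label{lemma:chernoff}
Fix $h\in\H$, $n\geq1$, and numbers $r\geq1$, $v\geq\rho(h)$, and
$0<t\leq2v$.
For $1\leq k\leq n$, let $A_{k-1}$ be an event determined by $Z_{1:k-1}$ on
which $h(X_k)\neq h^*(X_k)$ implies $1/P_k\leq r$.
Then
\[
\Pr\Bigl(A_0\cap\dots\cap A_{n-1}\cap
\bigl\{|\hD_n(h)-\Delta(h)|\geq t\bigr\}\Bigr)
\ \leq\ 2\exp\left(-\frac{nt^2}{4rv}\right).
\]
\end{lemma}

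The main theorems use only $v=1$.
The lemmas are proved in the appendices.

\section{Algorithm}

Fix $\delta\in(0,1)$, and define the decreasing sequence
$\sigma_n:=\sqrt{C_0\log(n+1)/n}$.
Here $C_0$ is any number for which
\begin{equation} \label{eq:C0}
\exp(-n\sigma_n^2/16) \ \leq\ \frac{\delta}{6n(n+1)|\H|}
\qquad\text{for all } n\geq1,
\end{equation}
such as $C_0=32+16\log_2(6|\H|/\delta)$.
The requirement in~\cite{BHLZ10} is Eq.~\eqref{eq:C0} with $2(3+n\log_2n)$
in place of $6$, so every $C_0$ allowed there is allowed here.
That paper also sets $c_1=5+2\sqrt2$ and $c_2=5$.
We allow any $c_1\geq3/2$ and $c_2\geq1$, and we write $c:=2c_1+2c_2+1$.

\begin{figure}[ht]
\framebox[\textwidth]{\begin{minipage}{0.95\textwidth}
\textbf{Algorithm 1} \\
Query $Y_1$ (so $P_1=1$).
For $k=2,3,\ldots,n$, with $\sigma:=\sigma_{k-1}$:
\begin{enumerate}
\item Receive $X_k$.
Let $h_k$ minimize $\err(\cdot,Z_{1:k-1})$ over $\H$, and let $h_k'$
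minimize it over $\{h\in\H: h(X_k)\neq h_k(X_k)\}$.
Put $G_k:=\err(h_k',Z_{1:k-1})-\err(h_k,Z_{1:k-1})$.
\item If $G_k\leq\sigma+\sigma^2$, put $P_k:=1$.
Otherwise let $P_k\in(0,1)$ solve
\begin{equation} \label{eq:rule}
G_k = \left(\frac{c_1}{\sqrt{P_k}}-c_1+1\right)\sigma
+ \left(\frac{c_2}{P_k}-c_2+1\right)\sigma^2 .
\end{equation}
\item Query $Y_k$ with probability $P_k$.
\end{enumerate}
Output the minimizer $h_{n+1}$ of $\err(\cdot,Z_{1:n})$ over $\H$.
\end{minipage}}
\caption{The algorithm of~\cite{BHLZ10}.
Ties are broken by any fixed rule.}
\label{fig:alg}
\end{figure}

Figure~\ref{fig:alg} gives the algorithm.
The right side of Eq.~\eqref{eq:rule} decreases from $\infty$ to
$\sigma+\sigma^2$ as $P_k$ runs over $(0,1]$, so $P_k$ is well defined.
We need two consequences of the rule.
For $k\geq2$ and $\sigma=\sigma_{k-1}$,
\begin{align}
\frac1{\sqrt{P_k}} &\ \leq\ 1+\frac{\max\{G_k-\sigma,\,0\}}{c_1\sigma},
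\label{eq:lower} \\
G_k &\ \leq\ c_1\frac{\sigma}{\sqrt{P_k}}+c_2\frac{\sigma^2}{P_k}.
\label{eq:upper}
\end{align}
Both are clear if $P_k=1$.
Otherwise, the first comes from dropping the positive $\sigma^2$ term in
Eq.~\eqref{eq:rule}, and the second from dropping the nonpositive terms
$(1-c_1)\sigma$ and $(1-c_2)\sigma^2$.

\section{Analysis}

\subsection{Correctness}

Let $A_0$ be the sure event.
For $n\geq1$, let $A_n$ be the event that
$|\hD_n(h)-\Delta(h)|\leq(\Delta(h)+\sigma_n)/2$ for every $h$, that is,
\begin{equation} \label{eq:inv}
\Delta(h)-\sigma_n \ \leq\ 2\hD_n(h) \ \leq\ 3\Delta(h)+\sigma_n
\qquad\text{for all } h\in\H.
\end{equation}
This is our invariant.
When it holds in one round, it bounds the weight in the next.

\begin{lemma} \label{lemma:weights}
Let $k\geq2$.
On $A_{k-1}$, every $h\in\H$ with $h(X_k)\neq h^*(X_k)$ satisfies
$1/P_k\leq(1+\Delta(h)/\sigma_{k-1})^2$.
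\end{lemma}

This is the hypothesis of Lemma~\ref{lemma:chernoff}, which therefore bounds
the probability that the invariant first fails in a given round.
A union bound gives the following.

\begin{lemma} \label{lemma:invariant}
The event $A:=\bigcap_{n\geq0}A_n$ has probability at least $1-\delta/3$.
\end{lemma}

\begin{theorem} \label{theorem:consistency}
On $A$, and hence with probability at least $1-\delta$, for all $n\geq2$,
\[
0 \ \leq\ \err(h_n)-\err(h^*)
\ \leq\ \err(h_n,Z_{1:n-1})-\err(h^*,Z_{1:n-1})+\sqrt{\frac{C_0\log n}{n-1}}
\ \leq\ \sqrt{\frac{C_0\log n}{n-1}} .
\]
\end{theorem}
\begin{proof}
The choice of $h_n$ gives $\hD_{n-1}(h_n)\leq0$.
So Eq.~\eqref{eq:inv} yields
$\Delta(h_n)\leq2\hD_{n-1}(h_n)+\sigma_{n-1}
\leq\hD_{n-1}(h_n)+\sigma_{n-1}\leq\sigma_{n-1}$.
\end{proof}

This implies Theorem~2 of~\cite{BHLZ10}, which has
$\sqrt2\,\sigma_{n-1}+2\sigma_{n-1}^2$ in place of $\sigma_{n-1}$ and is
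vacuous for $n=1$.

\subsection{Label Complexity Analysis}

The disagreement coefficient is
$\theta:=\sup_{r>0}\Pr(X\in\DIS(h^*,r))/r$, where $\DIS(h^*,r)$ is the set
of points at which some $h\in\H$ with $\rho(h)\leq r$ differs from $h^*$.
It is convenient to measure the corresponding set for excess error:
\[
F(z) := \Pr\bigl(\exists h\in\H:\ \Delta(h)\leq z
\text{ and } h(X)\neq h^*(X)\bigr).
\]
Under the invariant, $P_k$ can be large only if a nearly optimal hypothesis
differs from $h^*$ at $X_k$.
This gives the next bound.

\begin{lemma} \label{lemma:query}
Let $k\geq2$.
On $A_{k-1}$, we have
$\E_k[Q_k]\leq\int_0^1F(c\,\sigma_{k-1}/\sqrt{s})\,ds$.
\end{lemma}

The label bounds of~\cite{BHLZ10} are high probability statements about an
expected number of queries.
We take that number to be $L_n:=\sum_{k=1}^n\E_k[Q_k]$.
Appendix~\ref{app:count} shows that the bounds also hold for
$\E[\sum_{k=1}^nQ_k\mid A]$, with a larger constant in the sublinear term.
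To sum over rounds we use, for $0<\alpha\leq1$,
\begin{equation} \label{eq:sum}
\sum_{k=2}^n\sigma_{k-1}^\alpha
\ \leq\ (C_0\log n)^{\alpha/2}\int_0^nx^{-\alpha/2}\,dx
\ \leq\ 2(C_0\log n)^{\alpha/2}\,n^{1-\alpha/2}.
\end{equation}

\begin{theorem} \label{theorem:labels}
On $A$, and hence with probability at least $1-\delta$, for all $n\geq1$,
\[
L_n \ \leq\ 1+2\theta\err(h^*)\,(n-1)+4c\,\theta\sqrt{C_0\,n\log n}.
\]
\end{theorem}
\begin{proof}
Since $\rho(h)\leq\err(h)+\err(h^*)=2\err(h^*)+\Delta(h)$, we have
$F(z)\leq\theta(2\err(h^*)+z)$ for $z>0$.
Lemma~\ref{lemma:query} then gives
$\E_k[Q_k]\leq2\theta\err(h^*)+2c\,\theta\sigma_{k-1}$ for $k\geq2$.
Sum these using Eq.~\eqref{eq:sum} with $\alpha=1$, and add the first query.
\end{proof}

This is Theorem~3 of~\cite{BHLZ10}, with the same leading term and without
the additional $O(\theta C_0\log^3n)$.

\subsection{Analysis under Low Noise Conditions}

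Suppose now that, for some $\kappa>0$ and $0<\alpha\leq1$, the following
form of Tsybakov's condition~\cite{Tsy04} holds:
\begin{equation} \label{eq:noise}
\rho(h)\leq\kappa\,\Delta(h)^\alpha \qquad\text{for all } h\in\H.
\end{equation}
Only the bound on $F$ changes.

\begin{theorem} \label{theorem:labels-noise}
Assume Eq.~\eqref{eq:noise}.
On $A$, and hence with probability at least $1-\delta$, for all $n\geq1$,
\[
L_n \ \leq\ 1+4c^\alpha\,\theta\kappa\,(C_0\log n)^{\alpha/2}\,n^{1-\alpha/2}.
\]
\end{theorem}
\begin{proof}
Now $F(z)\leq\theta\kappa z^\alpha$, so Lemma~\ref{lemma:query} gives
$\E_k[Q_k]\leq2\theta\kappa(c\,\sigma_{k-1})^\alpha$ for $k\geq2$.
Apply Eq.~\eqref{eq:sum}.
\end{proof}

Since $\theta\kappa\geq F(1)=1$, and $C_0\log2\geq1$ by Eq.~\eqref{eq:C0},
the leading $1$ can be absorbed into the constant for $n\geq2$.
This gives Theorem~4 of~\cite{BHLZ10}.
(At $n=1$ the leading $1$ is necessary.)
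Appendix~\ref{app:fast} proves the accompanying fast rate for the excess
error, for which~\cite{BHLZ10} gives a sketch.

\section{Conclusion}

The guarantees for Algorithm~1 do not require an analysis of the largest
weight that happens to occur.
It is enough to allow each hypothesis an estimation error proportional to
its excess error, and to look at the first round in which some allowance is
exceeded.
The proofs never use that there are only two labels, so they apply without
change to multi-class classification under the zero-one loss.

\appendix

\section{Proof of the Deviation Bound}

\begin{proof}[Proof of Lemma~\ref{lemma:chernoff}]
Let $W_k:=(Q_k/P_k)(\I[h(X_k)\neq Y_k]-\I[h^*(X_k)\neq Y_k])$.
Averaging over the coin first gives $\E_k[W_k]=\Delta(h)$.
On $A_{k-1}$ we also have
\[
|W_k|\leq r
\qquad\text{and}\qquad
\E_k[W_k^2]\leq\E_k\bigl[\I[h(X_k)\neq h^*(X_k)]/P_k\bigr]\leq rv .
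\]
Take $\lambda=\pm t/(2rv)$, so that $|\lambda|\leq1/r$.
Since $e^x\leq1+x+x^2$ for $|x|\leq1$, on $A_{k-1}$,
\[
\E_k[e^{\lambda W_k}]
\ \leq\ 1+\lambda\Delta(h)+\lambda^2rv
\ \leq\ e^{\lambda\Delta(h)+\lambda^2rv}.
\]
Hence $D_k:=\I[A_{k-1}]\,(W_k-\Delta(h))$ satisfies
$\E_k[e^{\lambda D_k}]\leq e^{\lambda^2rv}$ both on and off $A_{k-1}$.
Iterating this over $k\leq n$ and applying Markov's inequality for each sign
of $\lambda$,
\[
\Pr\Bigl(\Bigl|\sum_{k=1}^nD_k\Bigr|\geq nt\Bigr)
\ \leq\ 2e^{n\lambda^2rv-n|\lambda|t}
\ =\ 2e^{-nt^2/(4rv)}.
\]
On $A_0\cap\dots\cap A_{n-1}$, the sum equals $n(\hD_n(h)-\Delta(h))$.
\end{proof}

\section{Remaining Proofs}

\subsection{Proof of Lemma~\ref{lemma:weights}}

Write $\sigma=\sigma_{k-1}$ and $\hD=\hD_{k-1}$.
One of $h$ and $h^*$ differs from $h_k$ at $X_k$, and so is a candidate for
$h_k'$.
Together with Eq.~\eqref{eq:inv} and $\hD(h^*)=0$, this gives
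\[
\hD(h_k')\ \leq\ \max\{\hD(h),0\}\ \leq\ \frac{3\Delta(h)+\sigma}2,
\qquad
\hD(h_k)\ \geq\ \frac{\Delta(h_k)-\sigma}2\ \geq\ -\frac\sigma2 .
\]
Subtracting, $G_k\leq\sigma+\frac32\Delta(h)$.
Now Eq.~\eqref{eq:lower} and $c_1\geq3/2$ give
$1/\sqrt{P_k}\leq1+\Delta(h)/\sigma$.
\qed

\subsection{Proof of Lemma~\ref{lemma:invariant}}

Fix $n\geq1$ and $h\in\H$, put $t:=(\Delta(h)+\sigma_n)/2$, and let
\[
B_{n,h} := A_0\cap\dots\cap A_{n-1}\cap
\bigl\{|\hD_n(h)-\Delta(h)|>t\bigr\}.
\]

Suppose $t\leq2$.
Since $P_1=1$ and $\sigma_{k-1}\geq\sigma_n$ for $2\leq k\leq n$,
Lemma~\ref{lemma:weights} lets us apply Lemma~\ref{lemma:chernoff} with
$v=1$ and $r=(1+\Delta(h)/\sigma_n)^2=4t^2/\sigma_n^2$.
It gives $\Pr(B_{n,h})\leq2e^{-n\sigma_n^2/16}$.

Suppose $t>2$, so that $\sigma_n>3$.
Then $P_1=\dots=P_n=1$: if all weights before a round $2\leq k\leq n$ are
$1$, then $G_k\leq1<\sigma_{k-1}$, so $P_k=1$ too.
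Thus $|\hD_n(h)-\Delta(h)|\leq2<t$, and $B_{n,h}$ is empty.

If $A$ fails, then there is a first $n$ for which $A_n$ fails, and $B_{n,h}$
occurs for some $h$.
By Eq.~\eqref{eq:C0}, this has probability at most
$\sum_{n\geq1}2|\H|e^{-n\sigma_n^2/16}
\leq\sum_{n\geq1}\delta/(3n(n+1))=\delta/3$.
\qed

\subsection{Proof of Lemma~\ref{lemma:query}}

Write $\sigma=\sigma_{k-1}$, $\hD=\hD_{k-1}$, and
$u=\sigma/\sqrt{P_k}\geq\sigma$.
One of $h_k$ and $h_k'$ differs from $h^*$ at $X_k$; call it $g$.
We have $\hD(g)\leq\hD(h_k')=G_k+\hD(h_k)\leq G_k$.
By Eqs.~\eqref{eq:inv} and~\eqref{eq:upper},
\[
\Delta(g)\ \leq\ 2G_k+\sigma\ \leq\ (2c_1+1)u+2c_2u^2 .
\]
This gives $\Delta(g)\leq cu$ if $u\leq1$, and the same bound holds if $u>1$
because $\Delta(g)\leq1$.
So for $s\in(0,1)$, the event $P_k>s$ implies that some hypothesis of excess
error at most $c\sigma/\sqrt s$ differs from $h^*$ at $X_k$.
As $X_k$ is independent of $Z_{1:k-1}$,
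\[
\E_k[Q_k]\ =\ \E_k[P_k]\ =\ \int_0^1\Pr(P_k>s\mid Z_{1:k-1})\,ds
\ \leq\ \int_0^1F(c\sigma/\sqrt s)\,ds
\]
on $A_{k-1}$.
\qed

\medskip
This completes the proofs of
Theorems~\ref{theorem:consistency}--\ref{theorem:labels-noise}.
The last two subsections are supplements.

\subsection{The Expected Number of Queries Given $A$} \label{app:count}

The difference $M:=\sum_{k=1}^nQ_k-L_n$ is a sum of $n$ martingale
differences, each of variance at most $1/4$.
Since $\Pr(A)\geq2/3$, we get
$\E[M\mid A]\leq\sqrt{\E[M^2]/\Pr(A)}\leq\sqrt n$.
Therefore $\E[\sum_{k=1}^nQ_k\mid A]$ exceeds the bounds in
Theorems~\ref{theorem:labels} and~\ref{theorem:labels-noise} by at most
$\sqrt n$.
For $n\geq2$, this is absorbed by the last term of each bound, because
$\theta\geq\Pr(X\in\DIS(h^*,1))=1$ and, under Eq.~\eqref{eq:noise},
$\theta\kappa\geq1$.
For $n=1$ we have $M=0$.

\subsection{Excess Error under Low Noise Conditions} \label{app:fast}

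The same lemmas give Theorem~5 of~\cite{BHLZ10}.

\begin{theorem}
Assume Eq.~\eqref{eq:noise}.
With probability at least $1-\delta$, for all $n\geq2$,
\[
\err(h_n)-\err(h^*)
\ \leq\ \left(\frac{\kappa\,C_0\log n}{n-1}\right)^{1/(2-\alpha)} .
\]
\end{theorem}
\begin{proof}
Call a pair $(n,h)$, with $n\geq1$, \emph{bad} if
$\sigma_n\sqrt{\rho(h)}<\Delta(h)\leq\sigma_n$.
For a bad pair, Lemma~\ref{lemma:weights} lets us apply
Lemma~\ref{lemma:chernoff} with $r=4$, $v=\rho(h)$, and
$t=\Delta(h)\in(0,v]$.
Hence
\[
\Pr\bigl(A\cap\{\hD_n(h)\leq0\}\bigr)
\ \leq\ 2e^{-n\Delta(h)^2/(16\rho(h))}
\ \leq\ 2e^{-n\sigma_n^2/16}.
\]
These probabilities sum to at most $\delta/3$.
So with probability at least $1-2\delta/3$, the event $A$ holds and
$\hD_n(h)>0$ for every bad pair.
In that case no pair $(n,h_{n+1})$ is bad.
Since $\Delta(h_{n+1})\leq\sigma_n$ by Theorem~\ref{theorem:consistency}, we
must have
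$\Delta(h_{n+1})^2\leq\sigma_n^2\,\rho(h_{n+1})
\leq\kappa\,\sigma_n^2\,\Delta(h_{n+1})^\alpha$.
Thus $\Delta(h_{n+1})\leq(\kappa\sigma_n^2)^{1/(2-\alpha)}$ for all
$n\geq1$.
\end{proof}

\end{document}
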